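# The Global Empirical NTK over Task Cycles: Rigid Transport and a Parity Law for Gradient Descent Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Global Empirical Neural Tangent Kernel (GeNTK) of Hazelden et al. (2026) describes one step of gradient descent on the full internal state of a network. We ask what happens to it when training carries that state around a loop, so that every neuron recovers its original activity on every training input. We show that the Kronecker core forces the weights to undergo a rigid motion determined by the loop alone. For tanh recurrent and feedforward networks led gradually through a cycle of $p\ge3$ tasks, we then prove a parity law. Suppose a weight matrix has fan-in $m$ and $k\le m-2$ weight-sites, of which $\kappa$ vary with the task, and put $r=\min\{m-k,(p-1)\kappa\}$. For almost every choice of tasks, the weights stay bounded forever if $r$ is even and grow linearly if $r$ is odd. One extra neuron or one extra task can therefore reverse the outcome. In the odd case, the GeNTK of a recurrent network run for $n_t$ steps has condition number $\Theta(c^{2n_t})$ after $c$ cycles, although its core and determinant are exactly periodic. Shuffling four or more tasks gives $\sqrt c$ growth for either parity. These laws are exact under perfect tracking. We bound the deviation of ordinary gradient flow from perfect tracking, uniformly in time when weight decay is present.

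## 1 Introduction

**Background and Motivation.** Hazelden et al. (2026) gather all internal variables of a model into a global state $h$ and study $\mathrm{GeNTK}=JJ^*$, where $J=D_\theta h$. They factor it as $\mathcal P\mathcal K\mathcal P^*$. The propagator $\mathcal P$ carries perturbations through the model. The core $\mathcal K$ is built from the Gram matrix of the *weight-sites*, the vectors that the weights multiply. Gradient descent (GD) acts only through the current weight-sites, a restriction they call *self-referential bias*.

One motivation for the global state is to obtain a closed description of learning. Their analysis concerns a single iteration, however, and $\mathcal P$ involves weights that the state does not determine. This suggests a question. *If training returns the global state to its starting point, does the GeNTK return with it? If not, does the discrepancy accumulate?*

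**Theoretical Findings.** Self-referential bias can be integrated exactly. Some of the weights act on directions orthogonal to all current activity. As the activity changes, these silent weights are rotated and translated, but never contracted. A closed loop of states therefore acts on them by a rigid motion.

A rotation of an odd-dimensional space has an axis, along which translations add up. In even dimensions it need not have one. Our main theorem computes the relevant dimension for a cycle of tasks and proves that its parity almost always decides the long-time behavior. The difficulty is that a fixed number of tasks gives only a restricted family of rigid motions, so the behavior of a generic rigid motion does not settle the question. Indeed, two tasks always give the identity.

- Proposition 1 expresses the weights through the history of the global state.
- Theorem 1 proves the parity law for every $p\ge3$.
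- Corollary 1 gives the resulting order of every eigenvalue of the recurrent GeNTK.
- Proposition 2 transfers the law to ordinary gradient flow.
- Propositions 3 and 4 treat shuffled tasks and large width.

**Scope.** We work in continuous training time, with linearly independent weight-sites. Proposition 1 allows any weight-based model and any loss. The later results concern gradually changing targets for the whole state, as when a network is fitted to a teacher's hidden activity. We report no experiments.

## 2 Related Work

**Closed Descriptions of Learning.** Li et al. (2022) reduce gradient flow to mirror flow for commuting parametrizations. Marcotte et al. (2023, 2025) use conservation laws to give criteria for a kernel $JJ^*$ to depend only on the tracked variables and the initialization. Ger and Barak (2026) show that conservation laws restore the loss-invisible structure of a linear low-rank RNN when an earlier task is relearned. Kerr Winter and Janssen (2026) observe that cyclic weight perturbations leave readable memories. For nonlinear networks, we compute the dependence on history exactly and determine when it makes the kernel unbounded.

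**Cyclic Training and Parameter Drift.** In linear regression, training to convergence on successive tasks is a sequence of orthogonal projections (Evron et al., 2022). With finitely many tasks, such sequences are always bounded (Meshulam, 1996). Known sources of divergence include decaying excitation in adaptive filters (Sethares et al., 1986) and resonance with momentum (Banman et al., 2022). The divergence studied here occurs with fixed inputs, no noise and no momentum.

**Geometric Phases and Euclidean Drift.** The rotation in Proposition 1 is the adiabatic transport of Kato (1950); see also Wilczek and Zee (1984). The failure of pseudoinverse control to return a system to its starting configuration is classical in robotics (Klein and Huang, 1983). The contrast between even and odd dimensions for generic Euclidean drift, and square-root growth under irregular forcing, appear in equivariant dynamics (Ashwin and Melbourne, 1997; Nicol et al., 2001). We borrow these ideas. To our knowledge, the parity law for task cycles and its spectral consequences are new.

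## 3 The History of the Global State Moves the Weights Rigidly

### 3.1 Weight-Sites and Silent Weights

Let $W\in\mathbb R^{n\times m}$ be one weight matrix of a model. Store its weight-sites as the columns of $V\in\mathbb R^{m\times k}$, transposing the convention of Hazelden et al., and put $Q=WV$. We take the global state to determine $V$ and $Q$. Norms are Euclidean or Frobenius.

By the chain rule, the gradient of any loss of the state has the form $AV^\top$. We call an absolutely continuous path of weights *self-referential with decay* $\lambda\ge0$ if

$$\dot W=AV^\top-\lambda W \tag{1}$$

for some $A(s)$, where $s$ is training time. This includes gradient flow, truncated backpropagation and feedback alignment. Unless stated otherwise, $\lambda=0$.

When $V$ has full column rank, put $V^+=(V^\top V)^{-1}V^\top$ and $\Pi=I-VV^+$. Then $W=QV^++W\Pi$. The state determines the first term. We call $W\Pi$ the *silent weights* and $\ker V^\top$ the *silent space*.

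#### 3.1.1 Recurrent and Feedforward Examples

**RNN.** Let

$$h_j(t)=\tanh\big(Wh_j(t-1)+x_j(t)\big),\qquad 1\le j\le n_x,\quad 1\le t\le n_t,$$

with $n_t\ge2$. The drives $x_j(t)\in\mathbb R^n$ and the linearly independent initial states $h_j(0)$ are fixed, and $W$ is trained. Here $m=n$ and $k=n_xn_t$. Of the $k$ sites, $\kappa=n_x(n_t-1)$ are *moving*, meaning that they are part of the state.

Put $D_{j,t}=\operatorname{diag}(1-h_j(t)^2)$. Differentiating the recursion gives $L\,\delta h=\delta W\,V$, where

$$(L\,\delta h)_j(t)=D_{j,t}^{-1}\delta h_j(t)-W\delta h_j(t-1),\qquad \delta h_j(0)=0. \tag{2}$$

This recovers $\mathrm{GeNTK}=\mathcal P\mathcal K\mathcal P^*$ with $\mathcal P=L^{-1}$ and $\mathcal K=V^\top V\otimes I_n$. In particular, $V$ has full column rank exactly when the GeNTK is invertible.

**MLP.** Let $H_\ell=\tanh(W_\ell H_{\ell-1})$, where $H_0$ holds $n_x$ fixed, linearly independent inputs. All layers are trained, and we examine any $W=W_\ell$ with $\ell\ge2$. Here $V=H_{\ell-1}$ and $k=\kappa=n_x$.

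In both models we assume that every hidden width is at least $k+2$.

### 3.2 Self-Referential Bias Integrates Exactly

Along a path $V(s)$ of full column rank, define the *transport* $N(s)\in\mathbb R^{m\times m}$ by the linear equation

$$\dot N=V\alpha,\qquad \alpha:=-(V^\top V)^{-1}\dot V^\top N,\qquad N(0)=\Pi_0:=\Pi(0). \tag{3}$$

> **Proposition 1 (Rigid transport).** The matrix $N(s)$ maps $\ker V(0)^\top$ isometrically onto $\ker V(s)^\top$. Every self-referential path with sites of full column rank satisfies
> $$W(s)=Q(s)V(s)^++\Big[e^{-\lambda s}W(0)\Pi_0+\int_0^s e^{-\lambda(s-u)}Q(u)\alpha(u)\,du\Big]N(s)^\top. \tag{4}$$
> Conversely, let $(V,Q)$ be absolutely continuous, with $V$ of full column rank and $W(0)V(0)=Q(0)$. Then (4) satisfies (1) and $WV=Q$.

*Proof.* By (3), $V^\top N$ has zero derivative, so $V^\top N=0$. Hence $N^\top\dot N=0$ and $N^\top N=\Pi_0$. Counting dimensions gives $NN^\top=\Pi$, which proves the first claim.

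Put $Z=WN$. Then

$$\dot Z=AV^\top N-\lambda Z+WV\alpha=-\lambda Z+Q\alpha .$$

Solving this equation and using $W=QV^++ZN^\top$ gives (4).

Conversely, (4) gives $WV=Q$ and shows that $WN$ is the expression in brackets. Differentiating yields $(\dot W+\lambda W)N=0$, which is equivalent to (1). ∎

**Synopsis.** The adjoint $A$ has dropped out of (4). The loss and the propagator matter only through the path of the state.

Suppose that this path closes at time $p$, and take $\lambda=0$. The silent weights $Z=W\Pi_0$ then undergo the *return map*

$$Z\longmapsto(Z+B)R^\top,\qquad R:=N(p),\qquad B:=\int_0^pQ\alpha\,ds. \tag{5}$$

The restriction of $R$ to the silent space has determinant $1$. Indeed, if the columns of $F$ are a basis of that space, then $\det[V(s),N(s)F]$ never vanishes, so it has the same sign at $0$ and $p$.

Define the *explored silent space*

$$E:=\ker V(0)^\top\cap\operatorname{span}\{\text{columns of }V(s):0\le s\le p\}.$$

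A vector $w$ orthogonal to all these columns satisfies $N(s)w=w$ and $\alpha(s)w=0$. Thus the return map leaves $W$ unchanged on $E^\perp$, and $R|_E\in SO(E)$.

## 4 Parity Decides Whether the GeNTK Returns

A *task* is a target for the global state, with entries in $(-1,1)$. Given tasks $h^{(0)},\dots,h^{(p-1)}$, let $h^\star(s)$ be the $p$-periodic, piecewise linear path with $h^\star(i)=h^{(i)}$. The interval $[i,i+1]$ is its $i$th *leg*. The cycle is *admissible* if every site matrix has full column rank along it.

Start from any weights that fit task $0$. By Proposition 1, an admissible cycle has exactly one self-referential path with decay $\lambda$ whose state equals $h^\star(s)$ for all $s$. We call it the *tracking path* $\bar W$, and write $W_c=\bar W(cp)$. Section 5.1 compares it with gradient flow.

> **Theorem 1 (Parity law).** Consider either model of Section 3.1.1, let $p\ge3$, and put
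> $$r=\min\{m-k,\ (p-1)\kappa\}.$$
> For Lebesgue-almost every list of $p$ tasks, the cycle is admissible, $\dim E=r$, and the following hold for every initialization that fits task $0$.
>
> **(a)** If $r$ is even, the return map has a fixed point $W_*$, and $\|W_c-W_*\|$ is constant. The sequence $W_c$ enters every neighborhood of $W_0$ infinitely often.
>
> **(b)** If $r$ is odd, there are a unit vector $\nu\in E$ and a nonzero $b\in\mathbb R^n$, independent of the initialization, such that
> $$W_c=c\,b\nu^\top+O(1).$$
>
> **(c)** With decay $\lambda>0$, the sequence $W_c$ converges to a limit $W^\lambda$ independent of the initialization. As $\lambda\to0$, we have $W^\lambda=O(1)$ for even $r$ and $W^\lambda=b\nu^\top/(p\lambda)+O(1)$ for odd $r$.

*Proof outline.* The full proof is in Appendix A.1. It has three steps.

**(1) Reduce to One Configuration.** The admissible site configurations form a connected open set on which $R$ is analytic. It therefore suffices to find one configuration with $\dim E=r$ for which the fixed space of $R|_E$ has dimension $r\bmod 2$.

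**(2) Build It from Solvable Blocks.** A single site visiting orthonormal vectors produces a signed cyclic shift. For even $p$, each such site that explores $p-1$ directions has an axis. We remove these axes in pairs by shearing two sites against each other.

**(3) Show That the Last Axis Carries Drift.** For odd $r$, one axis $\nu$ remains, and $b=B\nu$. A mixed derivative of $b$ with respect to two consecutive tasks is nonzero, because the activation is nonlinear. Hence $b\ne0$ almost everywhere.

**Interpretation.** In a wide MLP with an odd batch size, cycles of three or five tasks keep the weights bounded, while cycles of four or six make them diverge. When tasks are numerous, $r=m-k$, and adding one neuron reverses the outcome.

The value of $r$ depends on how tasks are interpolated, but a parity law also holds without linear interpolation. Statements (a) and (b) hold with $r=m-k$ on an open dense set of admissible absolutely continuous loops (Appendix A.1.5).

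### 4.1 Example: One Site and One Output Neuron

Let a single site visit orthonormal vectors $f_0,\dots,f_{p-1}$ while its output neuron has targets $y^{(0)},\dots,y^{(p-1)}$. Indices are taken modulo $p$. Write $w_i=Wf_i$.

On leg $i$ the site is $v=(1-u)f_i+uf_{i+1}$, which turns through a right angle at angular speed $\|v\|^{-2}$. Transport carries $f_{i+1}$ to $-f_i$, with velocity $-v/\|v\|^3$. By (4), the leg replaces $w_i$ by $\Psi_i-w_{i+1}$, where $w_{i+1}$ is the value before the leg and

$$\Psi_i=\int_0^1\frac{\operatorname{artanh}\big((1-u)y^{(i)}+uy^{(i+1)}\big)}{\big(u^2+(1-u)^2\big)^{3/2}}\,du. \tag{6}$$

For $p=3$, a full cycle gives

$$(w_1,w_2)\mapsto(\Psi_1-w_2,\ \Psi_2-\Psi_0+w_1).$$

This is a quarter turn, so the weights return after four cycles. For $p=4$, it gives

$$(w_1,w_2,w_3)\mapsto(\Psi_1-w_2,\ \Psi_2-w_3,\ \Psi_3-\Psi_0+w_1).$$

Now every cycle adds $\Psi_1-\Psi_2+\Psi_3-\Psi_0$ to $w_1-w_2+w_3$.

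### 4.2 Odd Parity Collapses the GeNTK While the Core Stays Periodic

> **Corollary 1 (Spectrum after many cycles).** For the RNN, let $G_c$ be the GeNTK at $W_c$. Its core and determinant do not depend on $c$. For almost every list of tasks, the following hold.
>
> If $r$ is even, $G_c$ and $G_c^{-1}$ are bounded, and $G_c$ enters every neighborhood of $G_0$ infinitely often.
>
> If $r$ is odd, the spectrum of $G_c$ consists of
>
> - $n_x$ eigenvalues of order $c^{2(n_t-1)}$,
> - $n_xn_t(n-1)$ eigenvalues of order $1$,
> - $n_x(n_t-1)$ eigenvalues of order $c^{-2}$.
>
> In this case $G_c/\operatorname{tr}G_c$ converges to an operator of rank $n_x$ supported on the final timestep.

*Proof.* The state is $h^{(0)}$ for every $c$, so $\mathcal K$ and the $D_{j,t}$ are constant. By (2), $L$ is block triangular, with determinant independent of $W$. This proves the first claim, and Theorem 1(a) then gives the even case.

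Let $r$ be odd. By Theorem 1(b), $L=-cL_1+O(1)$, where $L_1$ has rank $n_x(n_t-1)$. By Weyl's inequalities, that many singular values of $L$ are $\Theta(c)$, and the rest are $O(1)$.

On trial $j$, the $(t,t')$ block of $\mathcal P$ for $t\ge t'$ is $D_{j,t}WD_{j,t-1}\cdots WD_{j,t'}$. Hence $c^{-(n_t-1)}\mathcal P$ converges. The only blocks that can survive are the $(n_t,1)$ blocks, with limits

$$\Big(\prod_{t=2}^{n_t-1}\nu^\top D_{j,t}b\Big)\,D_{j,n_t}b\,\nu^\top D_{j,1}.$$

Appendix A.1.4 shows that the scalar factors are nonzero for almost every list of tasks. The limit therefore has rank $n_x$, and the $n_x$ smallest singular values of $L$ are $\Theta(c^{-(n_t-1)})$.

The product of the two groups of singular values found so far is $\Theta(1)$. Since $\det L$ is constant, the remaining ones also have product $\Theta(1)$. Each is $O(1)$, so each is $\Theta(1)$.

Finally, $\mathcal K$ is fixed and positive definite. The eigenvalues of $G_c$ are thus within constant factors of the inverse squared singular values of $L$. The last claim follows from the limit of $c^{-(n_t-1)}\mathcal P$. ∎

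**Remarks.** The range of the limiting operator involves one timestep per trial and only the spatial directions $D_{j,n_t}b$. Its temporal and spatial partial traces therefore both have rank at most $n_x$. No statistic of the training activity reveals this collapse, because that activity is exactly periodic.

## 5 Rigid Transport Governs Slow Training, Shuffling and Wide Networks

### 5.1 Gradient Flow Follows the Tracking Path

Train the RNN by ordinary gradient flow, spending time $1/\varepsilon$ on each leg. In the variable $s$, this is

$$\dot W=-\varepsilon^{-1}\nabla_W\tfrac12\|h(W)-h^\star(s)\|^2-\lambda W,\qquad W(0)=\bar W(0),\qquad 0\le\lambda\le1. \tag{7}$$

> **Proposition 2 (Finite learning speed).** Fix an RNN and an admissible cycle. There are constants $C,\varepsilon_0>0$, depending only on these, with the following properties.
>
> **(a)** For a horizon $S\le\infty$, put $\rho=1+\sup_{s\le S}\|\bar W(s)\|$ and $\tau=1+\min\{S,1/\lambda\}$. If $\varepsilon\rho^2\tau\le\varepsilon_0$, then throughout this horizon the solution of (7) satisfies
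> $$\|h(W)-h^\star\|\le C\varepsilon\rho^2,\qquad \|W-\bar W\|\le C\varepsilon\rho^3\tau .$$
>
> **(b)** Suppose that Theorem 1(b) applies. Every self-referential path without decay that keeps $\|W\|$ and $\|\dot W\|$ below a constant $\rho\ge1$ satisfies
> $$\limsup_{s\to\infty}\|h(W)-h^\star\|\ge\frac1{C\rho}.$$

*Proof.* See Appendix A.2. An energy estimate controls the tracking error, and rigidity prevents errors in the silent weights from being amplified. ∎

**Remarks.** Without decay, part (a) proves boundedness for a number of cycles of order $1/\varepsilon$ when $r$ is even. When $r$ is odd, it proves linear growth for a number of cycles of order $\varepsilon^{-1/3}$.

With decay, it applies for all time. If $\lambda\to0$ and $\varepsilon=o(\lambda^3)$, the long-run weight norm of (7) is $O(1)$ for even $r$ and $(1+o(1))\|b\|/(p\lambda)$ for odd $r$.

Part (b) shows that changing how adjoints are computed cannot remove the obstruction. For even $r$, by contrast, the tracking path attains zero error with bounded weights and bounded speed.

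### 5.2 Shuffling Replaces Both Regimes by Diffusion

Suppose that each cycle starts and ends at task $0$ but visits the other tasks in an independent, uniformly random order. Let $W_c$ again denote the weights after $c$ cycles of perfect tracking.

> **Proposition 3 (Shuffled cycles).** Consider either model, with $p\ge4$. For almost every list of tasks, there are $W_*$ and $\mu>0$ such that, for every initialization fitting task $0$,
> $$\mathbb E\|W_c-W_*\|^2=\|W_0-W_*\|^2+\mu c .$$

*Proof.* See Appendix A.3. ∎

**Remarks.** Shuffling slows the divergence when $r$ is odd and creates divergence when $r$ is even.

### 5.3 The Drift Persists at Large Width

> **Proposition 4 (Random tasks in a wide layer).** Consider an $n\times n$ layer of the MLP, with $p\ge3$ and $n_x$ fixed. Let the task entries be independent and uniform on $(-1,1)$, and start with zero silent weights. For each $c$, $\|W_c-W_0\|$ converges in probability, as $n\to\infty$, to a number $a_p(c)$.
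>
> For odd $p$, $a_p(c)$ is bounded in $c$. For even $p$,
> $$\lim_{c\to\infty}\frac{a_p(c)^2}{c^2}=\frac{3n_x}{p-1}\,\mathbb E\Big(\sum_{i=0}^{p-1}(-1)^i\Psi_i\Big)^2>0,$$
> where $\Psi_i$ is given by (6) with independent uniform $y^{(i)}$.

*Proof.* See Appendix A.4. ∎

**Remarks.** At infinite width only the parity of $p$ matters. If $p$ and $n_x$ are both even, each sufficiently wide layer has bounded weights by Theorem 1, but the bound diverges in probability with the width.

## 6 Discussion

Returning the global state restores the core and the determinant of the GeNTK, but need not restore its propagator. The missing information is a rigid motion of the silent weights, which can be computed from the history of activity. For a generic cycle of tasks, the parity of one integer decides whether repeating this motion keeps the weights bounded or drives them to infinity.

Three questions remain open. First, at fixed learning speed and without decay, Proposition 2(a) covers a long but finite horizon, and we do not determine what happens afterward. Second, if tasks switch abruptly or only outputs are supervised, Proposition 1 still holds, but the path of the state depends on the silent weights and successive cycles need not repeat the same motion. Third, our results do not cover linearly dependent weight-sites, including batches with more sites than neurons.

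## A Appendix

### A.1 Proof of Theorem 1

Order the sites so that site $1$ is $h_1(n_t-1)$ in the RNN, or the first column of $H_{\ell-1}$ in the MLP. Let $y$ be the activity it produces, namely $h_1(n_t)$ or the first column of $H_\ell$. Site $1$ is moving, and $y$ is not a site of $W$. The first column of $Q$ is $\operatorname{artanh}y$ minus a constant, and the other columns do not involve $y$. Write $\alpha_1$ for the first row of $\alpha$.

#### A.1.1 Reduction to One Configuration

Let $\mathbf v\in(-1,1)^{m\kappa p}$ list the moving sites at all tasks. Let $\mathcal A$ be the set of $\mathbf v$ for which $V(s)$ always has full column rank.

Fix $s$. Modulo the fixed sites, the moving sites form an $(m-k+\kappa)\times\kappa$ matrix, which is a surjective linear function of $\mathbf v$. Rank deficiency of this matrix has codimension $m-k+1\ge3$. Letting $s$ range over $[0,p]$, the complement of $\mathcal A$ in the cube is a relatively closed semialgebraic set of codimension at least $2$. Hence $\mathcal A$ is open, connected and of full measure. Applying this to each layer shows that almost every cycle is admissible.

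On each leg, the coefficients of (3) are analytic in $(s,\mathbf v)$. Therefore

$$M:=R-\Pi_0,\qquad g:=\int_0^1s(1-s)\,\alpha_1(s)\,ds$$

are analytic on $\mathcal A$. Both vanish on $E^\perp$. Also $\dim E\le r$, because the sites of all tasks span at most $\min\{m,k+(p-1)\kappa\}$ dimensions.

We will construct one $\mathbf v\in\mathcal A$ such that

$$\operatorname{rank}M=r\quad(r\text{ even}),\qquad \operatorname{rank}\begin{pmatrix}M\\ g\end{pmatrix}=r\quad(r\text{ odd}). \tag{8}$$

Some $r\times r$ minor is then a nonzero analytic function, so (8) holds on an open subset of $\mathcal A$ of full measure. On this subset $\dim E=r$.

For even $r$, (8) says that $R|_E$ has no nonzero fixed vector. For odd $r$, $R|_E\in SO(E)$ has a unit fixed vector $\nu$. Then (8) says that $\nu$ spans the fixed space and that $g\nu\ne0$.

#### A.1.2 Transport Along an Orthogonal Leg

> **Lemma 1.** Let $F,F'\in\mathbb R^{m\times d}$, with $[F,F']$ having orthonormal columns. Let $T,T'\in\mathbb R^{d\times d}$ be invertible, and let $O$ be the orthogonal polar factor of $T'T^{-1}$. Transport along
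> $$V(u)=(1-u)FT+uF'T',\qquad 0\le u\le1,$$
> sends $F'O\xi$ to $-F\xi$ for every $\xi\in\mathbb R^d$. It fixes all vectors orthogonal to $F$ and $F'$.

*Proof.* A path $w(u)$ is transported whenever $V^\top w=0$ and $\dot w$ lies in the column space of $V$. Indeed, writing $\dot w=V\beta$ and differentiating $V^\top w=0$ gives $\beta=-(V^\top V)^{-1}\dot V^\top w$, as in (3). This proves the last claim.

Take a singular value decomposition $T'T^{-1}=\sum_a\sigma_a z_a'z_a^\top$, so that $Oz_a=z'_a$. The column space of $V(u)$ is spanned by the vectors $(1-u)Fz_a+u\sigma_aF'z'_a$. These lie in mutually orthogonal planes. After normalization they are

$$\cos\theta_a\,Fz_a+\sin\theta_a\,F'z'_a,$$

with $\theta_a$ increasing from $0$ to $\pi/2$. The path $-\sin\theta_a\,Fz_a+\cos\theta_a\,F'z'_a$ satisfies both conditions above and runs from $F'Oz_a$ to $-Fz_a$. ∎

#### A.1.3 Building the Configuration

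**A single block of size $d$**, for $1\le d\le p-1$. One site equals the orthonormal vectors $f_0,\dots,f_d$ at tasks $0,\dots,d$, and equals $f_0$ at any remaining tasks. Its explored silent space is spanned by $f_1,\dots,f_d$.

By Lemma 1, the leg from $f_{i-1}$ to $f_i$ sends $f_i$ to $-f_{i-1}$, and the leg from $f_d$ to $f_0$ sends $f_0$ to $-f_d$. Composing the legs gives

$$Rf_1=f_d,\qquad Rf_i=-f_{i-1}\quad(2\le i\le d).$$

Thus $\sum_i\xi_if_i$ is fixed exactly when $\xi_{i-1}=-\xi_i$ for $2\le i\le d$ and $\xi_d=\xi_1$. For even $d$, only zero is fixed. For odd $d$, the fixed space is a line, spanned by a vector $\nu$ with $\xi_1\ne0$.

If this site is site $1$, the proof of Lemma 1 gives, on the first leg,

$$\alpha_1(s)\sum_i\xi_if_i=-\xi_1\big(s^2+(1-s)^2\big)^{-3/2}. \tag{9}$$

Hence $gf_1\ne0$, and $g\nu\ne0$ when $d$ is odd.

**A pair block.** Two sites equal the columns of $F_iT_i$ at task $i$, where $[F_0,\dots,F_{p-1}]$ has $2p$ orthonormal columns and

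$$T_0=I,\qquad T_1=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad T_i=\begin{pmatrix}2&1\\1&2\end{pmatrix}T_1=\begin{pmatrix}4&1\\2&2\end{pmatrix}\quad(i\ge2).$$

The explored silent space has dimension $2(p-1)$. On every leg but the last, $T_{i+1}T_i^{-1}$ is symmetric positive definite, so its polar factor is $I$. On the last leg, $T_{p-1}^{-1}$ has positive determinant and is not symmetric. Its polar factor $O$ is therefore a plane rotation other than $\pm I$, and has no real eigenvalue. This is the familiar mechanism behind the Thomas–Wigner rotation.

Lemma 1 gives

$$RF_1\xi=F_{p-1}O^\top\xi,\qquad RF_i\xi=-F_{i-1}\xi\quad(2\le i\le p-1).$$

A fixed vector $\sum_{i\ge1}F_i\xi_i$ must satisfy $\xi_{i-1}=-\xi_i$ and $O^\top\xi_1=\xi_{p-1}=(-1)^p\xi_1$. Hence it is zero.

**Assembly.** Write $r=2(p-1)q+r'$ with $0\le r'<2(p-1)$, and use $q$ pair blocks.

- If $0<r'\le p-1$, add a single block of size $r'$.
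- If $r'>p-1$, let $d$ be the even member of $\{p-2,p-1\}$, and add single blocks of sizes $d$ and $r'-d$. Both sizes lie between $1$ and $p-1$.

This uses $\lceil r/(p-1)\rceil\le\kappa$ moving sites. Hold each remaining moving site at a constant unit vector. Place the blocks and the constant sites in mutually orthogonal subspaces, all orthogonal to the fixed sites. This requires $k+r\le m$ dimensions. Finally, scale all moving sites by one small positive constant, so that their entries lie in $(-1,1)$. Scaling leaves $N$ unchanged and multiplies $g$ by a nonzero constant.

The configuration lies in $\mathcal A$, and (3) decouples across the orthogonal subspaces. For even $r$, no single block has odd size. For odd $r$, exactly one does, and we assign site $1$ to it. In both cases (8) holds.

#### A.1.4 The Drift Does Not Vanish

Fix $\mathbf v\in\mathcal A$ and all task entries other than $y^{(0)},\dots,y^{(p-1)}$. Then $R$ and $\alpha$ are fixed, and $B$ is analytic in these remaining variables. Their $l$th coordinates affect only the $l$th row $B_l$. Since $p\ge3$, only leg $0$ involves both $y^{(0)}$ and $y^{(1)}$. At any point with $y_l^{(0)}=y_l^{(1)}=\tfrac12$, we therefore have

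$$\frac{\partial^2B_l}{\partial y_l^{(0)}\partial y_l^{(1)}}=\operatorname{artanh}''(\tfrac12)\,g,\qquad \operatorname{artanh}''(\tfrac12)\ne0. \tag{10}$$

Let $r$ be odd, assume (8), and put $b=B\nu$. Since $g\nu\ne0$, (10) shows that $w^\top b$ is a nonconstant analytic function of $(y^{(i)})_i$ for every nonzero $w$ independent of these variables. It is thus nonzero almost everywhere.

The vector $\nu$ can be chosen locally continuously in $\mathbf v$, so Fubini's theorem applies. Taking $w$ to be a coordinate vector gives $b\ne0$ for almost every list of tasks. In the RNN, taking $w=D_{j,t}\nu$ for $t<n_t$ gives the nonvanishing used in Corollary 1.

#### A.1.5 Iterating the Return Map

Let $E'=E$ for even $r$, and $E'=E\cap\nu^\perp$ for odd $r$. On $E'$, the operator $R-I$ is invertible, so (5) has the fixed point

$$Z_*=B(R-I)^{-1}\qquad\text{on }E'. \tag{11}$$

On this subspace, $Z_c-Z_*=(Z_0-Z_*)(R^\top)^c$, which has constant norm. The powers of an orthogonal matrix enter every neighborhood of the identity infinitely often. Since $W_c$ is constant on $E^\perp$, this proves (a). For odd $r$, we also have $W_{c+1}\nu=W_c\nu+b$, which proves (b).

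With decay, (4) gives the return map

$$Z\mapsto(e^{-\lambda p}Z+B_\lambda)R^\top,\qquad B_\lambda=\int_0^pe^{-\lambda(p-s)}Q\alpha\,ds=B+O(\lambda).$$

This is a strict contraction. Its fixed point vanishes on $E^\perp$ and equals $B_\lambda(R-e^{-\lambda p}I)^{-1}$ on $E$. As $\lambda\to0$, it stays bounded on $E'$. For odd $r$, it sends $\nu$ to $B_\lambda\nu/(1-e^{-\lambda p})=b/(p\lambda)+O(1)$. This proves (c). ∎

**General loops.** Give absolutely continuous loops on a fixed interval the norm $\sup\|h\|+\int\|\dot h\|$. By Grönwall's inequality, $M$ and $B$ are continuous on admissible loops.

The argument above gives (a) whenever $M$ has rank $m-k$. It gives (b) whenever $m-k$ is odd and the matrix obtained by stacking $M$ and $B$ has rank $m-k$. Both conditions are open.

The applicable condition is also dense. Piecewise linear interpolants converge in this norm, and the return map is unchanged by rescaling time. For large $p$, Theorem 1 applies with $r=m-k$ after an arbitrarily small change of the vertices.

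### A.2 Proof of Proposition 2

Choose $\delta>0$ so that the closed $\delta$-neighborhood of the target loop has entries in $(-1,1)$ and sites of full column rank. On it, $V$, $V^+$, $Q$ and the $D_{j,t}^{-1}$ are bounded functions of the state with bounded derivatives. Below, $C$ may change from line to line.

Put $e=h(W)-h^\star$. Starred quantities, and also $N$ and $\alpha$, belong to the target path. Since $N$ is a partial isometry, $\alpha$ is bounded uniformly in $s$.

For any self-referential path, $Z=WN$ satisfies

$$\dot Z=-\lambda Z+Q^\star\alpha+\zeta,\qquad \zeta=A(V-V^\star)^\top N+(WV^\star-Q^\star)\alpha. \tag{12}$$

Suppose $\|e\|\le\delta$ and $\|W\|\le2\rho$. Using $WV^\star-Q^\star=W(V^\star-V)+Q-Q^\star$, we obtain

$$\|WV^\star-Q^\star\|\le C\rho\|e\|,\qquad \|\zeta\|\le C(\|A\|+\rho)\|e\|. \tag{13}$$

**Part (a).** Take $\varepsilon_0\le1$, and work up to the first time at which $\|e\|=\delta$ or $\|W\|=2\rho$. Let $a=\mathcal P^*e$ be the adjoint and $\gamma=aV^\top$ the gradient, so that $A=-a/\varepsilon$. We have $\|a\|\le C\|\gamma\|$, and $\|L\|\le C\rho$ by (2). Since $e=L^*a$, it follows that $\|e\|\le C\rho\|\gamma\|$. Consequently,

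$$\frac12\frac d{ds}\|e\|^2=-\frac{\|\gamma\|^2}{\varepsilon}-\lambda\langle\gamma,W\rangle-\langle e,\dot h^\star\rangle
\le-\frac{\|\gamma\|^2}{\varepsilon}+C\rho\|\gamma\|
\le-\frac{\|\gamma\|^2}{2\varepsilon}+C\varepsilon\rho^2. \tag{14}$$

The right side is negative whenever $\|e\|$ exceeds a sufficiently large multiple of $\varepsilon\rho^2$. As $e(0)=0$, we get $\|e\|\le C\varepsilon\rho^2$.

Integrating (14) over any interval $I$ of length at most $1$ gives

$$\int_I\|\gamma\|^2\le C\varepsilon^3\rho^4+C\varepsilon^2\rho^2\le C\varepsilon^2\rho^2 .$$

By Cauchy–Schwarz, $\int_I\|A\|\le C\rho$. Then (13) gives $\int_I\|\zeta\|\le C\varepsilon\rho^3$.

The matrix $\bar Z=\bar WN$ solves (12) with $\zeta=0$ and the same initial value. Summing over unit intervals,

$$\|Z(s)-\bar Z(s)\|\le\int_0^se^{-\lambda(s-u)}\|\zeta(u)\|\,du\le C\varepsilon\rho^3\tau .$$

Moreover,

$$W-\bar W=(WV^\star-Q^\star)(V^\star)^++(Z-\bar Z)N^\top,$$

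so $\|W-\bar W\|\le C\varepsilon\rho^3\tau$. For small $\varepsilon_0$, these bounds give $\|e\|\le\delta/2$ and $\|W\|\le3\rho/2$. The stopping time is therefore never reached within the horizon.

**Part (b).** If $\limsup\|e\|\ge\delta$, the claim holds for $C\ge1/\delta$. Otherwise (13) holds for all large $s$, with $\|A\|\le C\|\dot W\|\le C\rho$.

Since $R\nu=\nu$, the function $\alpha(s)\nu$ is $p$-periodic. By (12), each cycle changes $Z\nu$ by $b$ plus the integral of $\zeta\nu$ over that cycle. As $Z$ is bounded, averaging over cycles gives $\|b\|\le C\rho\limsup\|e\|$. Since $b\ne0$, the claim follows. ∎

### A.3 Proof of Proposition 3

For almost every list of tasks, the conclusions of Appendix A.1 hold for all orders simultaneously. Each order gives an affine isometry $\Phi$ of the affine space $\{W:WV(0)=Q(0)\}$. A self-referential path without decay remains self-referential when run backward, so reversing the order gives $\Phi^{-1}$. Thus $\Phi$ and $\Phi^{-1}$ have the same law.

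We use the standard harmonic centering of an isometric action (see, for example, Erschler and Ozawa, 2018). The nonnegative quadratic function $\mathbb E\|\Phi(W)-W\|^2$ attains its minimum $\mu$ at some $W_*$. Take $W_*$ as the origin, and write $\Phi(z)=Uz+\beta$ with $U$ orthogonal.

Minimality gives $\mathbb E\,U^*\beta=\mathbb E\beta$. Since $\Phi^{-1}(0)=-U^*\beta$ has the same law as $\beta$, we also have $\mathbb E\,U^*\beta=-\mathbb E\beta$. Both expectations therefore vanish, and

$$\mathbb E\|\Phi(z)\|^2=\|z\|^2+\mu\qquad\text{for every }z.$$

Independence of the cycles now gives the stated identity.

It remains to show that $\mu>0$, or equivalently that the orders have no common fixed point. For odd $r$, this follows from Theorem 1(b).

Let $r$ be even. The space $E$ is the same for all orders, and (11) determines the restriction to $E$ of any fixed point of a given order. By analyticity, $g\ne0$ for almost every $\mathbf v$: use (9), with site $1$ in a single block of size $1$ and all other sites constant. Fix such a $\mathbf v$.

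For the order $0,1,\dots,p-1$, equation (10) shows that (11) has a nonzero mixed derivative in $y_l^{(0)}$ and $y_l^{(1)}$. For the order $0,2,1,3,\dots,p-1$, this derivative vanishes identically, because tasks $0$ and $1$ are not adjacent when $p\ge4$. The two analytic expressions for the fixed point therefore differ almost everywhere. Fubini's theorem completes the proof. ∎

### A.4 Proof of Proposition 4

All limits in $n$ are in probability. For $n\ge pn_x$, take the polar decomposition

$$\sqrt{3/n}\,[V(0),\dots,V(p-1)]=F\,\Gamma^{1/2},$$

where $F$ has $pn_x$ orthonormal columns. By the law of large numbers, $\Gamma\to I$.

Let $\hat V$ be the cycle in $\mathbb R^{pn_x}$ whose vertices are the column blocks of $\Gamma^{1/2}$, and define $\hat\alpha$ and $\hat R$ from it. Equation (3) gives $\alpha=\sqrt{3/n}\,\hat\alpha F^\top$ and $RF=F\hat R$. Iterating (5) from zero yields

$$\|W_c-W_0\|^2=\operatorname{tr}\big(S_c\hat B^\top\hat BS_c^\top\big),\qquad S_c=\sum_{i=1}^c\hat R^{\,i},\qquad \hat B=\sqrt{3/n}\int_0^pQ\hat\alpha\,ds .$$

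The cycle $\hat V$ converges to $n_x$ orthogonal single blocks of size $p-1$. Hence $\hat R\to R_\infty$, and $\hat\alpha\to\alpha_\infty$ uniformly.

Each entry of $Q(s)$ is bounded in absolute value by the largest of its absolute values at the $p$ tasks, which has finite variance. Replacing $\hat\alpha$ by $\alpha_\infty$ therefore changes $\hat B$ by a term tending to zero. The rows of $\int_0^pQ\alpha_\infty\,ds$ are independent copies of a square-integrable row vector $z$. It follows that $\hat B^\top\hat B\to3\,\mathbb E\,z^\top z$, which proves that $a_p(c)$ exists.

For odd $p$, the blocks have even size, so $R_\infty$ has no nonzero fixed vector. The sums $\sum_{i=1}^cR_\infty^{\,i}$ are then bounded, and so is $a_p(c)$.

For even $p$, the average $c^{-1}\sum_{i=1}^cR_\infty^{\,i}$ converges to the orthogonal projector onto the $n_x$ axes. In each block the axis is $\nu=(p-1)^{-1/2}\sum_{i=1}^{p-1}(-1)^if_i$. At the start of leg $i$, the transported axis has coefficient $(-1)^{i+1}/\sqrt{p-1}$ along $f_{i+1}$, where $f_p=f_0$. Applying the computation (9) on each leg gives

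$$z\nu=\frac1{\sqrt{p-1}}\sum_{i=0}^{p-1}(-1)^i\Psi_i .$$

Summing $3\,\mathbb E(z\nu)^2$ over the axes gives the stated limit. It is positive because the alternating sum is analytic and has a nonzero mixed derivative in $y^{(0)}$ and $y^{(1)}$, as in (10). ∎
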